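\documentclass[pra,onecolumn,11pt,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathrm{MI\text{-}TET}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Learning without Mutual Information: Universality, Capacity and Escape Time\\
on Barren Plateaus in Quantum Policy Gradient Pipelines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum policy is usually considered untrainable when its gradient vanishes, and the mutual information between action and return (MI-TET) has been proposed as a way to detect this. We determine how much a policy can still learn when that information is absent. The answer is governed by the ratio $\nu$ of the sampling variance of the gradient estimate to its shot-noise variance. First, plain REINFORCE is a universal learner. Every efficient agent with classical memory is reproduced, episode by episode and in every environment with positive integer rewards, by training a suitable circuit from uniformly random angles. With one redundant action bit, a circuit of polynomial size does this for exponentially many episodes while the gradient and MI-TET remain exponentially small. Second, for every architecture, $n$ updates store at most $\nu(1+\ln n)$ nats about the task beyond a term proportional to the accumulated MI-TET, and this is tight up to logarithmic factors. Third, leaving a plateau of depth $\Lambda$ takes $\exp(\Omega(\Lambda/(1+\nu)))$ episodes at any learning rate, and this exponent is optimal up to a constant. It follows that REINFORCE can explore efficiently without bonuses, that a polynomial batch size can destroy this ability, and that predicting long-run trainability is PSPACE-hard.
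\end{abstract}
\maketitle

\section{Introduction}

In reinforcement learning (RL), an agent has to find good behavior from rewards alone. Policy gradient methods do so with one simple rule: sample an episode, estimate the gradient of the expected return, and take a step~\cite{Williams}. The rule applies to any differentiable policy, which has made it a standard way to train parameterized quantum circuits (PQCs) as agents~\cite{Jerbi}.

The rule is also thought to have a clear limitation. On a barren plateau the gradient is exponentially small at almost all parameters~\cite{McClean}. In RL the same happens on tasks that require exploration, where a random policy almost never sees its actions matter~\cite{AKLM}. In both situations one expects training to stall.

Jeong, Ji and Jeong~\cite{Jeong} proposed to monitor this with MI-TET, the mutual information between the action and the return given the state. They proved that it bounds the gradient norm, that it bounds the temporal variation of the policy up to a residual, and that under concentration assumptions it screens for small gradients at initialization. They asked for complementary lower bounds and for prescreening under weaker assumptions. Behind both requests lies one question. \emph{Does a policy need action--return information in order to learn, and if not, how much can it learn without it?}

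In this work we answer that question with bounds in both directions. A sampled gradient has a mean, which MI-TET controls, and a zero-mean fluctuation, which it does not. We show that the fluctuation alone can run an arbitrary learning algorithm (Theorem~\ref{thm:univ}). We then show that its power is set by a single ratio $\nu$. This ratio acts as the memory capacity of a plateau (Theorem~\ref{thm:budget} and Corollary~\ref{cor:cap}) and as the temperature in an Arrhenius law for leaving it (Theorem~\ref{thm:escape}). Thus MI-TET alone cannot certify that an architecture is untrainable, while MI-TET together with $\nu$ can do so for exponentially long runs.

\section{Preliminary}

\subsection{Policy Gradient Fundamentals}

An episode is a trajectory $\tau=(s_t,a_t,r_t)_{t<T}$ of an undiscounted Markov decision process. States are $d$-bit strings, there are $K\ge2$ actions, and the possibly random rewards lie in $\{1,\dots,r_{\max}\}$. Write $\bar s_t=(t,s_t)$, $G_t=\sum_{j\ge t}r_j$ and $H=Tr_{\max}$, so that $1\le G_t\le H$.

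A policy $\pi_\theta(a|\bar s)$ depends smoothly on $p$ angles $\theta\in(\mathbb R/2\pi\mathbb Z)^p$, with $\|\nabla\ln\pi_\theta\|\le G_{\max}$. The objective is $\eta(\theta)=\E G_0$. One episode gives the unbiased gradient estimate
\begin{equation}
\hat g=\sum_{t<T}\big(G_t-\hat V(\bar s_t)\big)\nabla\ln\pi_\theta(a_t|\bar s_t),
\end{equation}
where the baseline $\hat V$ is fixed before the current batch is drawn.

\subsection{Quantum Policy Gradient Framework}

A softmax-PQC~\cite{Jerbi} is a policy $\pi_\theta(a|\bar s)\propto\exp(\beta\langle O_a\rangle_{\bar s,\theta})$, where the expectation is taken in the output state of a circuit. We draw $\theta_0$ from the uniform distribution $U$ and train by
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\alpha\,(g_k+\sigma\xi_k).
\end{equation}
Here $g_k$ is the average of $\hat g$ over $m$ independent episodes of $\pi_{\theta_k}$. The $\xi_k$ are independent standard Gaussian vectors, which model the error of estimating derivatives from finitely many shots. We call the case $m=1$, $\hat V=0$ \emph{plain REINFORCE}, and we write $\rho=|\alpha|\sigma$.

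Our impossibility results hold for every policy as above. Our constructions are softmax-PQCs in which each angle occurs exactly once, in a first layer $\bigotimes_r R_y(\theta_r)|0\rangle$, and all other gates are fixed.

\subsection{Concepts of Expressivity and Trainability}

With one bin for each value of the return, the metric of Ref.~\cite{Jeong} is
\begin{equation}
\MI(\theta)=\frac1T\sum_{t<T}I(A_t;G_t\mid S_t),
\end{equation}
measured in nats. A closely related quantity was suggested as a measure of the difficulty of RL in Ref.~\cite{Arumugam}. The trainability theorem of Ref.~\cite{Jeong} takes the form
\begin{equation}\label{eq:pinsker}
\|\nabla\eta(\theta)\|^2\le c_0\,\MI(\theta),\qquad c_0=\tfrac12T^2H^2G_{\max}^2 .
\end{equation}
To see this, fix $\bar s$. The vector $(G_t-H/2)\nabla\ln\pi_\theta(A_t|\bar s)$ has norm at most $HG_{\max}/2$, and it has mean zero if $A_t$ and $G_t$ are made independent. Pinsker's inequality bounds its true mean by $(HG_{\max}/2)\sqrt{2I(A_t;G_t|S_t=s)}$, and Jensen's inequality gives \eqref{eq:pinsker}. The \emph{temporal expressivity} of Ref.~\cite{Jeong} is $I(A;Z|S)$, where $Z$ indexes a snapshot of the policy during training.

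The usual link from small gradients to failed training is a random-walk argument. Aghaei Saem \emph{et al.}~\cite{Aghaei} made it rigorous when all measured outcome probabilities concentrate exponentially. That hypothesis need not hold in RL, because $\hat g$ can be large when $\nabla\eta$ is tiny. Indeed, a change of baseline can alter the behavior of training without altering the mean gradient~\cite{Chung}.

The closest earlier work concerns supervised learning. Abbe and Sandon~\cite{AS} showed that stochastic gradient descent on a designed network emulates any efficient learner, and Abbe \emph{et al.}~\cite{AKMSS} extended this to mini-batches. We take from them the idea of using gradient steps to write data into parameters. Their emulations start from a designed initialization, grow with the number of samples, and make no claim that the mean gradient vanishes. Ours starts from uniform angles, reuses its memory, and works when the mean gradient vanishes.

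On the negative side, the bound of Ref.~\cite{AS} for Gaussian noise needs a batch size that grows polynomially with the number of steps. Information bounds such as that of Ref.~\cite{Negrea} likewise add up one variance term per step. Ref.~\cite{AKMSS} obtains a logarithmic dependence on the number of steps, but for adversarial rounding, which can cancel the sampling error. Independent noise cannot cancel it. Our treatment rests on a change of measure from the martingale proof of the entropic central limit theorem~\cite{EMZ}. Related ideas appear in privacy amplification by iteration~\cite{FMTT}.

\section{Main Results}

\subsection{Formulation of the Noise Ratio and of Agents}

\begin{definition}[Noise ratio]
For $\sigma>0$, the noise ratio of update $k$ is $\nu_k=\E\|g_k-\nabla\eta(\theta_k)\|^2/\sigma^2$.
\end{definition}

The numerator is summed over all angles, while $\sigma^2$ refers to a single angle. At given parameters, the ratio is proportional to $1/m$ and does not involve the learning rate.

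To ask which temporal behaviors training can express, we need a general description of a learning algorithm.

\begin{definition}[Agent]
An agent has a memory $M\in\{0,1\}^w$ with a fixed initial value $M_0$, logits $\ell(M,\bar s,a)\in[-L,0]$, and an update map $\Phi$. It plays $\mu_M(a|\bar s)\propto e^{\ell(M,\bar s,a)}$, and after episode $\tau_k$ it sets $M_{k+1}=\Phi(M_k,\tau_k)$. It has size $C$ if the functions $\ell$ and $\Phi$ have classical or bounded-error quantum circuits of size $C$. It is $\varepsilon$-undecided if $\mu_M(a|\bar s)\le1-\varepsilon$ always. A \emph{deterministic agent} computes one action from $(M,\bar s)$ in place of the logits.
\end{definition}

Randomized algorithms are covered by fixing their seed in the circuit. We assume $w,d,L\ge1$.

\subsection{Theorems on Trainability and Expressivity}

The first theorem bounds how far training can move the distribution of the parameters.

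\begin{theorem}[Trainability Theorem]\label{thm:budget}
Take any policy, learning rate, baseline and batch size. Suppose that $\sigma>0$ and $\nu_k\le\nu$ for all $k<n$, and put
\begin{equation}\label{eq:budget}
\mathcal B_n=\frac{c_0}{\sigma^2}\sum_{k<n}\E\,\MI(\theta_k)+\nu\,(1+\ln n).
\end{equation}
Then $D_{KL}(\mathrm{law}(\theta_k)\|U)\le\mathcal B_n$ for all $k\le n$. If the environment is chosen by a random variable $X$, and the expectations include $X$, then $I(X;\theta_n)\le\mathcal B_n$.
\end{theorem}

The proof is in Appendix~\ref{app:A}. Notice that $n$ rounds of sampling noise contribute only $\nu\ln n$, where step-by-step accounting would give $\nu n$. When samples are pooled over independent runs in one environment, the theorem also bounds temporal expressivity, because $I(A;Z|S)\le I(\theta_Z;Z)\le\mathcal B_n$.

One might hope to remove the second term of \eqref{eq:budget}. The next theorem shows that it can carry an entire learning algorithm.

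\begin{theorem}[Expressivity Theorem]\label{thm:univ}
Fix an $\varepsilon$-undecided agent, a number of episodes $n$, and $\chi,\delta\in(0,1]$. There is a number
\[
\alpha_0=\mathrm{poly}\big(w,d,K,H,1/\varepsilon,1/\chi,\ln(nL/\delta)\big)\ge2
\]
with the following property. For all $|\alpha|\ge\alpha_0$ and $0\le\sigma\le1/|\alpha|$, one can efficiently construct a softmax-PQC such that, in every environment, plain REINFORCE from uniform angles satisfies
\begin{equation}\label{eq:track}
\big|\ln\pi_{\theta_k}(a|\bar s)-\ln\mu_{M_k}(a|\bar s)\big|\le\chi
\qquad\text{for all }k\le n,\ \bar s,\ a
\end{equation}
with probability at least $1-\delta$. Here $M_k$ is the memory that the agent would have after the episodes that were actually sampled.

Put $\lambda=\ln\big(nwdKHL|\alpha|/(\varepsilon\chi\delta)\big)$. The size of the circuit is polynomial in $C$, $w$, $d$, $K$, $H$, $1/\varepsilon$, $\lambda$ and $\min\{n,1/\rho\}$. It has $\beta=L+1$ and $G_{\max}\le2\beta\sqrt p$. On the same event, if $\sigma>0$, then for all $k<n$,
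\begin{equation}\label{eq:nu}
\|g_k\|^2/\sigma^2=O\big(KTH^2\varepsilon^{-2}\rho^{-2}(w+d+\ln n)\,\lambda\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:B}, and its idea is short. A block of uniform angles has mean cosine near zero, so it serves as a blank memory cell. A step $\theta_r\mapsto\theta_r-h\sin\theta_r$ moves that mean to about $h/2$. The sign of $h$ is random, but the fact that the cell moved is not, and so a zero-mean update writes a definite bit. Shot noise later returns the angles to uniformity, which erases the cell for reuse.

The theorem allows $\alpha<0$, so the same behavior can be obtained by \emph{descending} the return. The lower bound on $|\alpha|$ is a choice of units. Replacing $R_y(\theta_r)$ by $R_y(j\theta_r)$ for an integer $j\ge1$ preserves uniformity and turns $(\alpha,\sigma)$ into $(j^2\alpha,\sigma/j)$. Any nonzero learning rate can therefore be used.

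We next specialize to runs without information. We say that the actions are \emph{doubled} if each carries one extra bit that the environment ignores. The learner can always arrange this without changing the task.

\begin{corollary}[Universal learning on a plateau]\label{cor:flat}
Fix a deterministic agent, $n$, and $\Lambda\ge1$, and let the actions be doubled. There is a softmax-PQC whose size and whose values of $\alpha$, $1/\sigma$ and $G_{\max}$ are all $\mathrm{poly}(C,w,d,K,H,\Lambda,\ln n)$, such that the following hold in every environment.
\begin{enumerate}
\item $\E_{\theta\sim U}\MI(\theta)\le e^{-\Lambda}$.
\item With probability at least $1-e^{-\Lambda}$, plain REINFORCE takes a copy of the agent's action at every step of the first $n$ episodes, and $\sum_{k\le n}\MI(\theta_k)\le e^{-\Lambda}$.
\end{enumerate}
Without doubling, the same holds with $e^\Lambda$ and $n$ in place of $\Lambda$ and $\ln n$ in the polynomial.
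\end{corollary}

\begin{proof}
Give logit $0$ to both copies of the agent's action and $-L$ to all other actions. The resulting agent is $\frac12$-undecided. Apply Theorem~\ref{thm:univ} with $\chi=\rho=1$ and $\alpha=\alpha_0$. As long as \eqref{eq:track} holds, each step deviates from the agent with probability at most $\omega=Ke^{1-L}$. So with probability at least $1-\delta-nT\omega$, \eqref{eq:track} holds and no step deviates.

Given the state, the return depends on the action only through the part that the environment reads. By Fano's inequality, \eqref{eq:track} therefore implies $\MI(\theta_k)\le h_2(\omega)+\omega\ln K$, where $h_2$ is the binary entropy and $\omega\le\frac12$. Since always $\MI\le\ln K$, the case $k=0$ gives $\E_U\MI\le h_2(\omega)+(\omega+\delta)\ln K$. It suffices to take $L$ and $\ln(1/\delta)$ to be large constant multiples of $\Lambda+\ln(nTK)$. Without doubling, the same argument applies with $\varepsilon=e^{-L}/2$.
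\end{proof}

By \eqref{eq:pinsker}, the squared gradient is at most $c_0e^{-\Lambda}$, both on average over the landscape and at every iterate of such a run. The agent is nevertheless arbitrary. Combining the two theorems now gives the capacity of a plateau.

\begin{corollary}[Capacity of a plateau]\label{cor:cap}
If the first term of \eqref{eq:budget} is at most $1$, then $I(X;\theta_n)\le1+\nu(1+\ln n)$. Conversely, for all large $w$ there are a family of tasks and a softmax-PQC for which that term is at most $1$, both $n$ and $\nu$ are $O(w\ln w)$, and $I(X;\theta_n)=\Omega(w)$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:budget}. For the second, let $T=1$, let $X$ be uniform in $\{0,1\}^w$, and let $s$ be uniform in $\{1,\dots,w\}$. The doubled action $a\in\{0,1\}$ earns $1+\one[a=X_s]$. The agent stores a guess for $X$, plays it, and records the bit that each episode reveals. After $n=\lceil w\ln(8w)\rceil$ episodes its memory equals $X$ with probability at least $7/8$.

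Use the construction of Corollary~\ref{cor:flat} with $L=\lceil10\ln w\rceil$ and $\delta=w^{-10}$. By Appendix~\ref{app:B}, $\alpha=1/\sigma$ and $p$ are $O(w\ln w)$. The first term of \eqref{eq:budget} is then at most $w^{-6}\,\mathrm{polylog}(w)$. By \eqref{eq:nu}, $\nu_k=O(w\ln w)$, since the failure event adds only $O(\delta\alpha^2G_{\max}^2)=o(1)$. Finally, \eqref{eq:track} lets us read $M_n$ from $\pi_{\theta_n}$. So $\theta_n$ determines $X$ with probability at least $3/4$, and Fano's inequality gives $I(X;\theta_n)\ge(3w/4-1)\ln2$.
\end{proof}

\subsection{Initialization-time Probabilistic Prescreening}

Theorem~\ref{thm:budget} uses MI-TET along the run. We now give a criterion that uses only its mean at initialization, with no concentration assumption, and that controls the whole run. One may think of $E$ below as the set of good policies, together with any rare parameters at which the noise bound fails.

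\begin{theorem}[Prescreening Theorem]\label{thm:escape}
(a) Take any policy, environment, learning rate and batch size, with $\sigma>0$. Let $E$ be a measurable set of parameters such that $\|\hat g-\nabla\eta(\theta)\|^2\le m\sigma^2\nu$ almost surely whenever $\theta\notin E$. Put
\[
q=U(E)+\frac n{\sigma^2}\,\E_U\|\nabla\eta\|^2\ \le\ U(E)+\frac{nc_0}{\sigma^2}\,\E_U\MI .
\]
Then for every $n\ge1$,
\begin{equation}\label{eq:escape}
\Pr[\theta_k\in E\text{ for some }k\le n]\le2(n+1)(nm)^{1/8}\,q^{\frac1{33(1+\nu)}} .
\end{equation}

(b) For all $1\le\nu\le\Lambda$ there are a depth-one softmax-PQC, an environment with $\MI\equiv0$, values of $\alpha$ and $\sigma$, and a set $E$ with $U(E)\le e^{-\Lambda}$, such that plain REINFORCE satisfies the hypothesis of (a) and reaches $E$ in expected time $\exp(O(\Lambda/\nu))$.
\end{theorem}

The proof is in Appendix~\ref{app:A}. Say that the plateau has \emph{depth} $\Lambda$ if $U(E)$ and $\sigma^{-2}\E_U\|\nabla\eta\|^2$ are both at most $e^{-\Lambda}$. By \eqref{eq:escape}, reaching $E$ with probability $\frac12$ then requires
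\begin{equation}
nm\ \ge\ \tfrac18\exp\!\Big(\frac{\Lambda}{40(1+\nu)}\Big)
\end{equation}
episodes, and by (b) the exponent is optimal up to a constant. For $\nu=O(1)$ the plateau holds for an exponential time. Escape in a polynomial number of episodes requires $\nu=\Omega(\Lambda/\ln\Lambda)$, and it is possible at that value. The circuits of Corollary~\ref{cor:flat} operate above this threshold.

\section{Applications}

\subsection{Exploration without Bonuses}

Polynomial guarantees for policy gradient normally assume an exploratory initial distribution~\cite{AKLM} or add bonuses and policy covers to the algorithm~\cite{PCPG}. Corollary~\ref{cor:flat} shows that a choice of parameterization is enough. If $e^{-\Lambda}\le1/(nH)$, plain REINFORCE inherits the expected regret of any deterministic agent up to an additive $1$. This applies in particular to finite-precision implementations of the optimistic algorithms that attain the minimax regret for tabular problems up to logarithms~\cite{ZCLD}.

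The standard hard example shows that sampling noise is essential for this. The \emph{combination lock} with key $x\in\{0,1\}^T$ starts in the state ``on''. It moves permanently to ``off'' at the first step with $a_t\ne x_t$. All rewards are $1$, except that the last reward is $2$ if every action was correct. Let $P_\theta(x)$ be the probability that $\pi_\theta$ opens the lock.

\begin{corollary}[Sampling noise is necessary and sufficient for the lock]
There is a softmax-PQC, with size, $\alpha$, $1/\sigma$ and $G_{\max}$ polynomial in $T$, on which plain REINFORCE reaches $P_\theta(x)\ge\frac12$ within $T$ episodes with probability at least $0.9$, for every key.

Conversely, take any policy with polynomial $G_{\max}$ and $1/\sigma$, and any learning rate. Use either $g_k=\nabla\eta(\theta_k)$, or $\hat V=0$ and a polynomial batch size $m\ge4T^2H^2G_{\max}^2/\sigma^2$. For a uniformly random key, reaching $P_\theta(x)\ge\frac12$ with constant probability takes $2^{\Omega(T)}$ updates.
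\end{corollary}

\begin{proof}
An episode reveals the first wrong bit of a guess, so an agent that flips this bit finds $x$ within $T$ episodes. Apply Corollary~\ref{cor:flat} without doubling, with $n=T$ and $\Lambda=3$. Its proof gives $P_{\theta_T}(x)\ge1-T\omega\ge\frac12$.

For the converse, $\|\hat g\|\le THG_{\max}$, so Theorem~\ref{thm:escape}(a) applies with $\nu=1$. For exact gradients it applies with $m=1$ and $\hat g=\nabla\eta$, since its proof uses only unbiasedness. Let $E=\{\theta:P_\theta(x)\ge\frac12\}$. We have $\sum_xP_\theta(x)=1$ and $\|\nabla\eta\|=\|\nabla P_\theta(x)\|\le TG_{\max}P_\theta(x)$. Hence $\E_xq\le2^{-T}(2+nT^2G_{\max}^2/\sigma^2)$. Now average \eqref{eq:escape} over $x$ and use Jensen's inequality.
\end{proof}

The converse applies to the very circuit of the first claim. Enlarging its batch, with everything else unchanged, raises its training time from linear to exponential.

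\subsection{Hardness of Trainability Estimation}

\begin{corollary}
Fix the one-step environment with two doubled actions of rewards $1$ and $2$. Given a softmax-PQC, $\alpha$, $\sigma$, and $n$ in binary, it is PSPACE-hard to decide whether plain REINFORCE gives $\eta(\theta_n)\ge1.9$ or gives $\eta(\theta_n)\le1.1$, under the promise that one of these has probability at least $0.9$. This remains true for instances whose accumulated MI-TET is exponentially small with high probability.
\end{corollary}

\begin{proof}
Let the memory of the agent be the configuration of a polynomial-space Turing machine, advanced by one step per episode and frozen on halting. The agent plays the better action exactly when the machine has accepted. Let $n$ exceed the number of configurations and apply the construction of Corollary~\ref{cor:flat}. The circuit has polynomial size because it depends on $n$ only through $\ln n$.
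\end{proof}

So no metric computable in quantum polynomial time predicts long-run trainability for all architectures, unless $\mathrm{BQP}=\mathrm{PSPACE}$.

\section{Conclusion and Future Works}

\subsection{Summary and Value of Findings}

Policy gradient training acquires information in two ways. The mean gradient supplies an amount controlled by MI-TET. The sampling fluctuation supplies a further amount that is at most $\nu$ up to a logarithm, and this allowance can hold the memory of an arbitrary agent. The same $\nu$ fixes the exponent of the fastest possible escape from a plateau. A vanishing MI-TET should therefore be read together with the noise ratio. When $\nu$ is small it certifies failure for an exponential time, and when $\nu$ is large it is compatible with any efficient learning behavior.

\subsection{Limitations and Future Directions}

The universal circuits are designed, and their fixed gates contain the agent. They show what no general diagnostic can exclude, and they do not show that hardware-efficient circuits behave in this way. The mechanism is quantum only when the agent uses quantum subroutines. Theorem~\ref{thm:univ} also assumes single episodes and no baseline. Theorems~\ref{thm:budget} and~\ref{thm:escape} assume isotropic Gaussian noise and the update \eqref{eq:update}, so they do not cover Adam or parameter-dependent shot noise. Finally, the two sides of Corollary~\ref{cor:cap} differ by a factor $O(\ln^2n)$, and we have not determined the best constant in the escape exponent.

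\begin{thebibliography}{99}
\bibitem{Williams} R. J. Williams, Simple statistical gradient-following algorithms for connectionist reinforcement learning, Mach. Learn. \textbf{8}, 229 (1992).
\bibitem{Jerbi} S. Jerbi, C. Gyurik, S. C. Marshall, H. J. Briegel, and V. Dunjko, Parametrized quantum policies for reinforcement learning, arXiv:2103.05577.
\bibitem{McClean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{AKLM} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, On the theory of policy gradient methods: Optimality, approximation, and distribution shift, J. Mach. Learn. Res. \textbf{22}(98) (2021).
\bibitem{Jeong} J. Jeong, D. Ji, and K. Jeong, A mutual information-based metric for temporal expressivity and trainability estimation in quantum policy gradient pipelines, arXiv:2512.05157.
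\bibitem{Arumugam} D. Arumugam, P. Henderson, and P.-L. Bacon, An information-theoretic perspective on credit assignment in reinforcement learning, arXiv:2103.06224.
\bibitem{Aghaei} R. Aghaei Saem, B. Tafreshi, Z. Holmes, and S. Thanasilp, Pitfalls when tackling the exponential concentration of parameterized quantum models, arXiv:2507.22054.
\bibitem{Chung} W. Chung, V. Thomas, M. C. Machado, and N. Le Roux, Beyond variance reduction: Understanding the true impact of baselines on policy optimization, ICML (2021).
\bibitem{AS} E. Abbe and C. Sandon, Poly-time universality and limitations of deep learning, arXiv:2001.02992.
\bibitem{AKMSS} E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro, On the power of differentiable learning versus PAC and SQ learning, arXiv:2108.04190.
\bibitem{Negrea} J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. M. Roy, Information-theoretic generalization bounds for SGLD via data-dependent estimates, NeurIPS (2019).
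\bibitem{EMZ} R. Eldan, D. Mikulincer, and A. Zhai, The CLT in high dimensions: Quantitative bounds via martingale embedding, Ann. Probab. \textbf{48}, 2494 (2020).
\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, Privacy amplification by iteration, FOCS (2018).
\bibitem{PCPG} A. Agarwal, M. Henaff, S. Kakade, and W. Sun, PC-PG: Policy cover directed exploration for provable policy gradient learning, NeurIPS (2020).
\bibitem{ZCLD} Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du, Settling the sample complexity of online reinforcement learning, COLT (2024).
\end{thebibliography}

\appendix

\section{Proofs for the Trainability and Prescreening Theorems}\label{app:A}

Both upper bounds come from one lemma about a perturbed Gaussian walk. At step $i$, two vectors $f_i,\zeta_i\in\mathbb R^p$ are drawn first, and $\zeta_i$ has mean zero given $\theta_0$ and all earlier steps. A standard Gaussian vector $\xi_i$ is then drawn, independently of everything so far.

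\begin{lemma}\label{lem:walk}
Let $\theta_0\sim U$, $b\in\mathbb R$, and $\Theta=\theta_0+b\sum_{i=1}^N(\xi_i+f_i+\zeta_i)$ modulo $2\pi$. Then
\begin{equation}\label{eq:lemKL}
D_{KL}(\mathrm{law}(\Theta)\|U)\le\sum_i\E\|f_i\|^2+\sum_i\frac{\E\|\zeta_i\|^2}{N+1-i}.
\end{equation}
If $\sum_i\|f_i\|^2\le1$ and all $\|\zeta_i\|^2\le\nu$ almost surely, then for every measurable $E$,
\begin{equation}\label{eq:lemtail}
\Pr[\Theta\in E]\le2N^{1/8}\,U(E)^{\frac1{33(1+\nu)}}.
\end{equation}
\end{lemma}

\begin{proof}
Following Ref.~\cite{EMZ}, we spread each $\zeta_l$ evenly over the remaining steps. Put
\[
v_i=\sum_{l\le i}\frac{\zeta_l}{N+1-l},\qquad u_i=f_i+v_i,\qquad V=\sum_i\|v_i\|^2,\qquad S=\sum_i\|u_i\|^2 .
\]
Since $\sum_iv_i=\sum_i\zeta_i$, we have $\Theta=\theta_0+b\sum_i(\xi_i+u_i)$. Define
\[
\mathcal Z=\exp\Big(-\sum_i\langle u_i,\xi_i\rangle-S/2\Big).
\]
Each $u_i$ is known before $\xi_i$ is drawn, so $\E\mathcal Z=1$. Under the measure with density $\mathcal Z$, the point $\theta_0$ is still uniform, and each $\xi_i+u_i$ is standard Gaussian given the past. Hence $\Theta$ is uniform under that measure. By data processing,
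\[
D_{KL}(\mathrm{law}(\Theta)\|U)\le\E[-\ln\mathcal Z]=\tfrac12\E S\le\sum_i\E\|f_i\|^2+\E V.
\]
Summation by parts, with $v_0=0$, gives
\begin{equation}\label{eq:abel}
V=\sum_i(N+1-i)\big(\|v_i\|^2-\|v_{i-1}\|^2\big)=2\sum_i\langle v_{i-1},\zeta_i\rangle+\sum_i\frac{\|\zeta_i\|^2}{N+1-i}.
\end{equation}
The first sum on the right has mean zero, which proves \eqref{eq:lemKL}.

For \eqref{eq:lemtail}, we use that the fluctuation of this first sum is bounded by $V$ itself. Let $\bar\nu=1+\nu$. Hoeffding's lemma, applied at each step, gives for $y>0$
\[
\E\exp\Big(2y\sum_i\langle v_{i-1},\zeta_i\rangle-2y^2\bar\nu\sum_i\|v_{i-1}\|^2\Big)\le1 .
\]
By \eqref{eq:abel}, the exponent is at least $(y-2y^2\bar\nu)V-y\bar\nu(1+\ln N)$. Taking $y=1/(4\bar\nu)$, we obtain
\[
\E\,e^{V/(8\bar\nu)}\le(eN)^{1/4}.
\]
Now let $t=1/(32\bar\nu)$. We have $\E\exp(2t\sum_i\langle u_i,\xi_i\rangle-2t^2S)=1$ and $S\le2+2V$. By the Cauchy--Schwarz inequality,
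\[
\E\mathcal Z^{-t}\le\big(\E e^{(2t^2+t)S}\big)^{1/2}\le\big(e^{4t}\,\E e^{4tV}\big)^{1/2}\le e^{1/16}(eN)^{1/8}\le2N^{1/8}.
\]
Finally, put $a=t/(1+t)\ge1/(33\bar\nu)$. H\"older's inequality gives
\[
\Pr[\Theta\in E]\le\big(\E[\one_{\Theta\in E}\,\mathcal Z]\big)^a\big(\E\mathcal Z^{-t}\big)^{1-a}\le2N^{1/8}\,U(E)^a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Apply \eqref{eq:lemKL} to the first $k$ updates, with $b=\alpha\sigma$, $f_{j+1}=\nabla\eta(\theta_j)/\sigma$ and $\zeta_{j+1}=(g_j-\nabla\eta(\theta_j))/\sigma$. Then use \eqref{eq:pinsker} and $\sum_{i\le n}1/i\le1+\ln n$. For a random environment, apply \eqref{eq:lemKL} given $X$, and use $I(X;\theta_n)\le\E_XD_{KL}(\mathrm{law}(\theta_n|X)\|U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}(a)]
Let $E'=E\cup\{\theta:n\|\nabla\eta(\theta)\|^2>\sigma^2\}$. Markov's inequality gives $U(E')\le q$. Let $\tilde\theta_k$ follow \eqref{eq:update} until it first enters $E'$, and let it receive only the Gaussian term afterwards. The probability in \eqref{eq:escape} is at most $\sum_{k\le n}\Pr[\tilde\theta_k\in E']$.

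Write the Gaussian vector of update $j$ as $m^{-1/2}\sum_{l\le m}\xi_{j,l}$, with independent standard Gaussian vectors $\xi_{j,l}$. The update becomes
\[
\frac{\alpha\sigma}{\sqrt m}\sum_{l\le m}\big(\xi_{j,l}+f_{j,l}+\zeta_{j,l}\big),\qquad
f_{j,l}=\frac{\nabla\eta(\tilde\theta_j)}{\sigma\sqrt m},\qquad
\zeta_{j,l}=\frac{\hat g_{j,l}-\nabla\eta(\tilde\theta_j)}{\sigma\sqrt m},
\]
where $f$ and $\zeta$ are set to zero once $E'$ has been entered. Then $\sum_{j<n,\,l}\|f_{j,l}\|^2\le1$ and $\|\zeta_{j,l}\|^2\le\nu$. For each $1\le k\le n$, apply \eqref{eq:lemtail} with $N=km$. The term $k=0$ equals $U(E')$ and obeys the same bound. Summing gives \eqref{eq:escape}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}(b)]
Take $T=1$, one state, and two actions of reward $1$. Then $\MI$ and $\nabla\eta$ vanish. Use $R=\lceil320000\Lambda\rceil$ qubits, and let $W(\theta)=R^{-1}\sum_r\cos\theta_r$ be their mean $Z$ expectation. Give action $1$ the logit $W/2$ and action $0$ the logit $0$, so that $\pi_\theta(1)\in[\frac13,\frac23]$. Let $E=\{W\ge1/400\}$. Hoeffding's inequality gives $U(E)\le e^{-\Lambda}$.

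Put $j=\lceil R/(64\nu)\rceil$, $\kappa=1/(8j)$, $\alpha=2R\kappa$ and $\rho^2=1/j$. Then
\[
\alpha\hat g_r=-\kappa\big(\one[a=1]-\pi_\theta(1)\big)\sin\theta_r ,
\]
and so $\|\hat g\|^2/\sigma^2\le R\kappa^2/\rho^2\le\nu$.

Start from an arbitrary point. Generate the actions from independent uniform variables $Y_k\in[0,1]$, choosing action $1$ when $Y_k\le\pi_{\theta_k}(1)$. Condition on $Y_k\le\frac13$ for $15j$ consecutive steps. This event has probability $3^{-15j}$ and is independent of the Gaussian noise. On it, each gradient step is $\theta_r\mapsto\theta_r-h\sin\theta_r$ with $h\in[\kappa/3,2\kappa/3]$, and
\[
\cos(\theta_r-h\sin\theta_r)\ge\cos\theta_r+(h-h^2/2)\sin^2\theta_r\ge\cos\theta_r+\tfrac\kappa4\sin^2\theta_r .
\]
In any $j$ steps an angle receives Gaussian noise of variance $1$ and gradient steps of total size at most $1/8$. So for $k\ge j$ we have $\E\cos2\theta_{k,r}\le e^{-2}+\frac14<\frac12$, and hence $\E\sin^2\theta_{k,r}\ge\frac14$. It follows that
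\[
\E W(\theta_{k+1})\ge e^{-1/(2j)}\big(\E W(\theta_k)+\kappa/16\big).
\]
Since $e^{1/(2j)}-1\le1/j$, this implies $\E W(\theta_{k+1})-\frac1{128}\ge e^{-1/(2j)}\big(\E W(\theta_k)-\frac1{128}\big)$. Therefore $\E W(\theta_{15j})\ge\frac1{128}-2e^{-7}>\frac1{200}$. As $W\le1$, the conditional probability that $\theta_{15j}\in E$ is at least $1/400$. The starting point was arbitrary, so the expected hitting time is at most $6000j\cdot3^{15j}=\exp(O(\Lambda/\nu))$.
\end{proof}

\section{Proof for the Expressivity Theorem}\label{app:B}

\subsection{The Circuit}

We may assume $\chi\le\varepsilon/(8H)$. Put
\[
\kappa=\frac{\varepsilon}{240H^2},\qquad\Delta=\kappa^2H^2,\qquad c=\tfrac12e^{-\rho^2/2}>0.3,
\]
\[
D=\min\big\{n+1,\ 1+\lceil2\rho^{-2}\ln(1/\Delta)\rceil\big\},\qquad J=1+\lceil\log_2(n+2)\rceil+w+d,
\]
with $D=n+1$ if $\rho=0$. The angles form $N=DTKJ$ blocks of $R$ angles each, so $p=NR$. A block is indexed by $Q=(u,t,a,i)$, where $u\in\mathbb Z_D$, $t<T$, $a$ is an action, and $1\le i\le J$. The blocks with a common $u$ form \emph{register} $u$.

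Let $\beta=L+1$, $q_0=2Ne^{-R\Delta^2/2}$ and $\iota=3\beta\sqrt{q_0}$. Choose the least $R$ for which
\begin{equation}\label{eq:R}
q_0\le\frac{\delta}{3(n+1)},\qquad\iota\le\min\Big\{\frac\chi4,\ \frac{\Delta}{2|\alpha|THD}\Big\}.
\end{equation}
Then $R=O(\Delta^{-2}\lambda)$. Since $R$ depends only logarithmically on $|\alpha|$, there is an $\alpha_0$ of the stated size such that $|\alpha|\ge\alpha_0$ implies
\begin{equation}\label{eq:alpha}
\kappa RJ/|\alpha|\le\chi/4 .
\end{equation}

In the computational basis, the first layer gives independent signs $z_r=\pm1$ with means $\cos\theta_r$. Write
\[
W_Q(\theta)=\frac1R\sum_{r\in Q}\cos\theta_r,\qquad\hat W_Q(z)=\frac1R\sum_{r\in Q}z_r .
\]
Call $z$ \emph{typical for} $\theta$ if $|\hat W_Q(z)-W_Q(\theta)|\le\Delta$ for all $Q$. By Hoeffding's inequality, $z$ is atypical with probability at most $q_0$.

For $k\le n$, define the record $x(k,M,s)=(1,\ k+1\text{ in binary},\ M,\ s)\in\{0,1\}^J$. We call its second field the counter. Define
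\begin{equation}\label{eq:F}
F_a^{k,M}(\bar s,z)=\ell(M,\bar s,a)+\frac{\kappa R}{\alpha}\sum_{i\le J}x_i(k,M,s)\,\hat W_{(k\bmod D,\,t,\,a,\,i)}(z),
\end{equation}
where $\bar s=(t,s)$. By \eqref{eq:alpha}, $|F_a^{k,M}|\le\beta$.

The following \emph{decoder} computes a pair $(\hat k,\hat M)$ from $z$.
\begin{enumerate}
\item Put $y_Q=\hat W_Q(z)/(c\kappa)$. Read bit $(u,t,i)$ as $1$ if $\max_ay_{(u,t,a,i)}>\varepsilon/2$, and as $0$ otherwise.
\item Let $\hat k$ be the largest counter read at $t=0$ in any register. If $\hat k=0$, return $(0,M_0)$.
\item Otherwise let $u=(\hat k-1)\bmod D$. Read a memory $M$ (at $t=0$) and the states $s_t$ from register $u$. Let $a_t$ maximize $y_{(u,t,a,1)}$, and let $G_t$ be the integer nearest to $y_{(u,t,a_t,1)}/(1-\mu_M(a_t|\bar s_t))$.
\item Set $r_t=G_t-G_{t+1}$ with $G_T=0$, and return $\big(\hat k,\Phi(M,(s_t,a_t,r_t)_{t<T})\big)$.
\end{enumerate}
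If a value is out of range, the decoder returns $(0,M_0)$. In the analysis, every threshold has margin $\varepsilon/4$ and every rounding has margin $1/4$, so finite-precision arithmetic suffices.

The fixed part of the circuit uses the first-layer qubits only as controls. It runs the decoder, evaluates $F_a^{\hat k,\hat M}(\bar s,z)$, and rotates an output qubit for each action $a$ so that its $Z$ expectation is this value divided by $\beta$. Let $O_a$ be $Z$ on that qubit. Then
\[
\beta\langle O_a\rangle_{\bar s,\theta}=\E_z\tilde F_a(\bar s,z)
\]
for a function $\tilde F_a$ that is bounded by $\beta$ and does not depend on $\theta$. We amplify the subroutines of the agent and choose the precision so that $|\tilde F_a-F_a^{\hat k,\hat M}|\le\beta\sqrt{q_0}$ for every $z$. The size of the circuit is polynomial in $C$, $N$ and $R$, as claimed.

We need one fact about derivatives. For any function $Y(z)$ and any angle $r$,
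\begin{equation}\label{eq:der}
|\partial_r\E_zY|\le(\E_zY^2)^{1/2}.
\end{equation}
Indeed, with $p_\pm=(1\pm\cos\theta_r)/2$, the left side equals $\sqrt{p_+p_-}\,\big|\E[Y|z_r=1]-\E[Y|z_r=-1]\big|$, and the Cauchy--Schwarz inequality gives the bound. Taking $Y=\tilde F_a$ shows that $G_{\max}\le2\beta\sqrt p$.

\subsection{The Good Event}

For $k\le n$, let $k_0=\max\{0,k-D+1\}$ and
\[
\varphi_k=\theta_{k_0}+\alpha\sigma\sum_{k_0\le j<k}\xi_j .
\]
This is where the angles would be if the recent updates had contained only Gaussian noise. The good event consists of the following inequalities, for all blocks $Q$:
\begin{align}
|W_Q(\varphi_k)|\le2\Delta,\quad|W_Q(2\varphi_k)|&\le2\Delta&&(k\le n),\label{eq:E1}\\
\big|W_Q(\theta_{k+1})-e^{-\rho^2/2}W_Q(\theta_k+\alpha g_k)\big|&\le\Delta&&(k<n).\label{eq:E2}
\end{align}

If $k_0=0$, the coordinates of $\varphi_k$ are independent and uniform. If $k_0>0$, then $D\le n$, and the coordinates are independent given $\theta_{k_0}$. In that case $\cos\varphi_{k,r}$ and $\cos2\varphi_{k,r}$ have conditional means of absolute value at most $e^{-(D-1)\rho^2/2}\le\Delta$. In \eqref{eq:E2}, the coordinates of $\theta_{k+1}$ are independent given $\theta_k+\alpha g_k$, and the subtracted term is the conditional mean.

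So each inequality fails with probability at most $2e^{-R\Delta^2/2}$. By \eqref{eq:R}, the good event has probability at least $1-3(n+1)q_0\ge1-\delta$. We assume it from now on.

\subsection{The Induction}

We prove the following statement for all $k\le n$.
\begin{center}
$(I_k)$\quad The decoder returns $(k,M_k)$ on every $z$ that is typical for $\theta_k$.
\end{center}

\emph{Consequences of $(I_k)$.} Hold $k$ and $M_k$ fixed, and let $Y=\tilde F_a-F_a^{k,M_k}$. Then $|Y|\le\beta\sqrt{q_0}$ on typical $z$, and $|Y|\le2\beta$ always. So $\E_zY^2\le5\beta^2q_0\le\iota^2$ at $\theta_k$. By \eqref{eq:der}, the true logit and each of its partial derivatives at $\theta_k$ are within $\iota$ of those of
\[
\ell(M_k,\bar s,a)+\frac{\kappa R}\alpha\sum_ix_i(k,M_k,s)\,W_{(k\bmod D,\,t,\,a,\,i)}(\theta).
\]
By \eqref{eq:R} and \eqref{eq:alpha}, every logit is within $\chi/2$ of the agent's. This gives \eqref{eq:track} at time $k$.

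Next, the score of a softmax policy is $\sum_a\big(\one[a=a_t]-\pi_\theta(a|\bar s_t)\big)\nabla\big(\beta\langle O_a\rangle\big)$. Hence, whatever episode is sampled, each angle $r\in Q=(u,t,a,i)$ satisfies
\begin{equation}\label{eq:step}
\alpha g_{k,r}=-h_{k,Q}\sin\theta_{k,r}+e_{k,r},\qquad|e_{k,r}|\le2|\alpha|TH\iota\le\Delta/D,
\end{equation}
where
\begin{equation}\label{eq:h}
h_{k,Q}=\kappa\,\one[u=k\bmod D]\;x_i(k,M_k,s_t)\;G_t\,\big(\one[a=a_t]-\pi_{\theta_k}(a|\bar s_t)\big).
\end{equation}
In particular $h_{k,Q}^2\le\Delta\le1$.

\emph{Proof of $(I_k)$ from $(I_0),\dots,(I_{k-1})$.} Call $Q$ \emph{idle at time} $k$ if $h_{j,Q}=0$ for all $k_0\le j<k$. By \eqref{eq:step}, the angles of an idle block are within $\Delta$ of those of $\varphi_k$. So \eqref{eq:E1} gives
\begin{equation}\label{eq:idle}
|W_Q(\theta_k)|\le3\Delta,\qquad|W_Q(2\theta_k)|\le4\Delta .
\end{equation}
The same argument applies at all earlier times. Let $z$ be typical for $\theta_k$. Since $9\Delta/(c\kappa)\le30\kappa H^2=\varepsilon/8$, every idle block has $|y_Q|\le\varepsilon/8$. At $k=0$ all blocks are idle, all counters read zero, and $(I_0)$ follows.

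Now let $k\ge1$ and $u=(k-1)\bmod D$. Consider first a register other than $u$. If it has never been written, all its blocks are idle and its counter reads zero. Otherwise it was last written in an update $j\le k-2$, with counter $j+1\le k-1$. A register is written only once in $D$ updates, so the blocks that belong to the zero bits of that counter are idle at time $k$. These bits read as zero. Whatever the other bits read, the counter reads at most $k-1$.

Consider next a block $Q=(u,t,a,i)$, and put $h=h_{k-1,Q}$. This block was idle at time $k-1$. Taylor's theorem gives
\[
\Big|\cos(\vartheta-h\sin\vartheta)-\cos\vartheta-\tfrac h2(1-\cos2\vartheta)\Big|\le\tfrac{h^2}2 .
\]
Averaging over $Q$, and using \eqref{eq:step} and \eqref{eq:idle} at time $k-1$, we obtain
\[
\big|W_Q(\theta_{k-1}+\alpha g_{k-1})-h/2\big|\le3\Delta+2\Delta|h|+h^2/2+\Delta\le7\Delta .
\]
By \eqref{eq:E2} and typicality, $|\hat W_Q(z)-ch|\le9\Delta$, and so $|y_Q-h/\kappa|\le\varepsilon/8$. By \eqref{eq:track} at time $k-1$, replacing $\pi_{\theta_{k-1}}$ by $\mu_{M_{k-1}}$ in \eqref{eq:h} changes $h/\kappa$ by at most $H\chi\le\varepsilon/8$. Therefore
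\begin{equation}\label{eq:read}
\Big|y_Q-x_i(k-1,M_{k-1},s_t)\,G_t\big(\one[a=a_t]-\mu_{M_{k-1}}(a|\bar s_t)\big)\Big|\le\frac\varepsilon4 ,
\end{equation}
where $s_t$, $a_t$ and $G_t$ belong to the episode $\tau_{k-1}$.

Recall that $G_t\ge1$ and $1-\mu_{M_{k-1}}\ge\varepsilon$. So $y_Q\ge3\varepsilon/4$ if $x_i=1$ and $a=a_t$, and $y_Q\le\varepsilon/4$ in all other cases. Every bit of register $u$ is thus read correctly. In particular its counter reads $k$, so $\hat k=k$, and the decoder recovers $M_{k-1}$, all $s_t$ and all $a_t$. By \eqref{eq:read}, the quotient in step 3 is within $1/4$ of $G_t$, so the rewards are recovered as well. The decoder returns $(k,\Phi(M_{k-1},\tau_{k-1}))=(k,M_k)$, which proves $(I_k)$.

\emph{The noise ratio.} In one update, at most $TKJ$ blocks have $h_{k,Q}\ne0$. By \eqref{eq:step},
\[
\|\alpha g_k\|^2\le2TKJR\Delta+2NR\Delta^2/D^2\le4TKJR\Delta .
\]
Since $R\Delta=O(\lambda H^2/\varepsilon^2)$ and $\|g_k\|^2/\sigma^2=\|\alpha g_k\|^2/\rho^2$, this gives \eqref{eq:nu} and completes the proof of Theorem~\ref{thm:univ}. \qed

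\end{document}
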